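\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\res}{\boldsymbol{\rho}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}

\title{A Short Proof of Convergence for Subsampled Quantile Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sub-sampled quantile Randomized Kaczmarz (sQRK) method solves a linear system with a few arbitrarily corrupted measurements by projecting only onto equations whose residuals are small within a random sample. Haddock, Ma, and Rebrova proved that it converges linearly in expectation. We derive their theorem from one exact identity and one triangle inequality. The identity expresses the expected progress of a step through the distance between the uncorrupted residual and the accepted part of the observed residual. The triangle inequality bounds this distance, with no reference to the matrix. The proof does not condition on whether the chosen equation is corrupted, invokes no earlier convergence theorem, and gives a smaller contraction factor.
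\end{abstract}

\section{Introduction}

Large collections of measurements often contain a few entries that are grossly wrong, and one such entry can ruin a least-squares estimate. Iterative solvers have a natural defense. They compute residuals as they run, so they can refuse any equation that disagrees too strongly with the current iterate. Quantile-based Kaczmarz methods~\cite{HNRS} are built on this rule.

Some corrupted equations pass such a test. The usual analysis therefore proves one estimate for the progress made on uncorrupted equations and another for the damage done by corrupted ones, and then weighs the two. This note replaces those estimates by a single comparison of two distances in $\mathbb{R}^m$.

\section{Problem setup and related literature}

Let $A\in\mathbb{R}^{m\times n}$, $m>n$, have full rank and unit-norm rows $\ve a_1,\dots,\ve a_m$. The goal is to recover $\ve x$ from $\hat{\ve b}=A\ve x+\ve c$. The corruption $\ve c$ is arbitrary except that its support $C$ has $\beta m$ elements, where $0<\beta<1$. We write $\smax$ for the largest singular value of $A$. For $S\subset[m]$, the matrix $A_S$ consists of the rows indexed by $S$, and for $\ve u\in\mathbb{R}^m$, the vector $\ve u_S\in\mathbb{R}^m$ equals $\ve u$ on $S$ and zero elsewhere.

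The Randomized Kaczmarz (RK) method projects onto a randomly chosen equation at each step. Strohmer and Vershynin~\cite{SV} proved its linear convergence for consistent systems. Haddock, Needell, Rebrova, and Swartworth~\cite{HNRS} added the quantile test and analyzed it for random matrices. Steinerberger~\cite{St} gave a guarantee for deterministic matrices, and Haddock, Ma, and Rebrova~\cite{HMR} extended it to quantiles computed from a sample. The proofs in \cite{St,HMR} have four parts:
\begin{enumerate}
\item a bound on the quantile in terms of the error;
\item a bound on the error conditioned on a corrupted step, which depends on the number of accepted corruptions;
\item the theorem of~\cite{SV}, applied to the accepted uncorrupted rows;
\item a weighted sum of the two conditional bounds, maximized over the number of accepted corruptions.
\end{enumerate}

Separate estimates for the two kinds of rows also underlie later work on time-varying corruption~\cite{CHP}, general losses~\cite{HMR26}, and averaged updates~\cite{SR}. Battaglia and Ma~\cite{BM} give an alternative analysis of the full-sample method, with a different rate that improves on~\cite{St} under additional conditions. Cai, Chen, Ma, and Wu~\cite{CCMW} treat much smaller samples over a finite number of iterations.

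We prove the theorem of~\cite{HMR} without parts 2)--4). Of part 1) we keep the counting idea, taken from \cite[Lemma~1]{St}: many rejected equations are uncorrupted, and their residuals dominate every accepted residual. Our starting point is the standard expansion of the error after one projection, familiar from noisy RK~\cite{Ne}. Chen et al.~\cite[Eq.~(6)]{GWRK} average this expansion exactly and then estimate its corrupted and uncorrupted sums separately. We instead complete the square in $\mathbb{R}^m$ and bound the resulting distance as a whole. The inequality that does so, Lemma~\ref{lem:trim}, is an elementary relative of known bounds for hard thresholding~\cite{SL}, an operation that was applied to residuals for robust regression in~\cite{BJK}. The proofs below rely on none of the cited results.

\section{Sub-sampled Quantile Randomized Kaczmarz}

Fix a sampling rate $\alpha\in(0,1]$ and a quantile $q\in(0,1)$. At each step, sQRK samples $\lceil\alpha m\rceil$ equations and accepts those in the lower $q$-quantile of the sampled absolute residuals. In Algorithm~\ref{alg:sqrk}, the number of accepted equations is called $\ell$, and ties are broken by any rule.

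\begin{algorithm}
\caption{sQRK \cite{HMR}, from any initial point $\ve x_0$}\label{alg:sqrk}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Draw a uniform subset $\tau_k\subset[m]$ of size $\lceil\alpha m\rceil$
\State $B_k\gets$ the $\ell$ indices $j\in\tau_k$ with least $|\langle\ve a_j,\ve x_k\rangle-\hat b_j|$
\State Draw $i$ uniformly from $B_k$
\State $\ve x_{k+1}\gets\ve x_k-(\langle\ve a_i,\ve x_k\rangle-\hat b_i)\,\ve a_i$
\EndFor
\end{algorithmic}
\end{algorithm}

As in the proofs of~\cite{HMR}, we evaluate residuals at the current iterate and take $\ell=\alpha qm$. The pseudo-code of~\cite{HMR} rounds the rank of the quantile down and uses a strict threshold, so it accepts slightly fewer equations. Section~\ref{sec:round} shows that the theorem holds for that count too, whether or not $\alpha qm$ is an integer. Some rule for ties is necessary, since a strict threshold accepts nothing when $\ve x_k=\ve x$.

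Let $G_k=B_k\setminus C$ be the set of accepted uncorrupted equations. Whenever $\ell\le q\lceil\alpha m\rceil$, we have
\begin{equation}\label{eq:sizes}
|G_k|\ge\ell-\beta m,\qquad |\tau_k\setminus B_k|\ge\alpha(1-q)m .
\end{equation}

\section{Theoretical Guarantees}

We first state the theorem, then prove a lemma about vectors, and then deduce the theorem from it. The rate involves the restricted singular value
\[
\sigma=\sigma_{\alpha,q,\beta,\min}(A)
=\min_{\substack{S\subset[m]\\|S|\ge(\alpha q-\beta)m}}\ \min_{\|\ve y\|=1}\|A_S\ve y\| .
\]
We assume throughout that $\alpha q>\beta$ and $\alpha(1-q)>\beta$, and put
\[
p=\frac{\beta}{\alpha q},\quad d=\alpha(1-q)-\beta,\quad
\theta=\sqrt{\frac{\beta}{d}},\quad \kappa=2\theta+\theta^2 .
\]

\begin{theorem}[{\cite[Theorem~1]{HMR}}]\label{thm:main}
In the setting above, define
\[
r_G=1-\frac{\sigma^2}{\alpha qm},\qquad
\tilde r_C=1+\frac{2\smax^2}{\sqrt{\beta m}\sqrt{dm}}+\frac{\smax^2}{dm},
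\]
and $r=(1-p)r_G+p\,\tilde r_C$. Suppose that
\begin{equation}\label{eq:cond}
r_G<\frac{1-p\,\tilde r_C}{1-p}.
\end{equation}
Then $r<1$, and for all $k\ge0$ the sQRK iterates satisfy
\[
\mathbb{E}\|\ve x_k-\ve x\|^2\le r^k\|\ve x_0-\ve x\|^2 .
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:cond} is a rearrangement of $r<1$. Since $\tilde r_C=1+\kappa\smax^2/(\beta m)$, the rate can be written as
\begin{equation}\label{eq:r}
r=1-\frac{(1-p)\sigma^2-\kappa\smax^2}{\alpha qm}.
\end{equation}
\end{remark}

In the lemma, $\ve u$ stands for the uncorrupted residual and $\res$ for the observed one. It says that the accepted entries of $\res$ approximate $\ve u$ nearly as well as they would if the corrupted entries among them were deleted.

\begin{lemma}\label{lem:trim}
Let $\ve u\in\mathbb{R}^m$ and $\res=\ve u-\ve c$. Let $B\subset\tau\subset[m]$ satisfy $|\tau\setminus B|\ge\alpha(1-q)m$, and suppose $|\rho_i|\le|\rho_j|$ for all $i\in B$ and $j\in\tau\setminus B$. Then, with $G=B\setminus C$,
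\[
\|\ve u-\res_B\|\le(1+\theta)\,\|\ve u-\ve u_G\| .
\]
\end{lemma}

\begin{proof}
Put $\ve v=\ve u-\ve u_G$ and $\ve z=\res_{B\cap C}$. Since $\res$ and $\ve u$ agree outside $C$, we have $\ve u-\res_B=\ve v-\ve z$. At least $dm$ indices $j\in\tau\setminus B$ lie outside $C$, and each of them has $|v_j|=|\rho_j|\ge\|\ve z\|_\infty$. As $\ve z$ has at most $\beta m$ nonzero entries,
\[
\|\ve z\|\le\sqrt{\beta m}\,\|\ve z\|_\infty
=\theta\sqrt{dm}\,\|\ve z\|_\infty\le\theta\|\ve v\| .
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\ve x_k$, $\tau_k$, and $B=B_k$, and write $G=G_k$. Let $\ve e=\ve x_k-\ve x$, $\ve u=A\ve e$, and $\res=A\ve x_k-\hat{\ve b}=\ve u-\ve c$. Choosing row $i$ gives the new error $\ve e-\rho_i\ve a_i$, whose squared norm is $\|\ve e\|^2-2\rho_iu_i+\rho_i^2$. Averaging over $i\in B$ and completing the square gives the identity
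\begin{equation}\label{eq:identity}
\mathbb{E}_i\|\ve x_{k+1}-\ve x\|^2
=\|\ve e\|^2-\frac{\|\ve u\|^2-\|\ve u-\res_B\|^2}{\ell}.
\end{equation}
By \eqref{eq:sizes} and Lemma~\ref{lem:trim}, $\|\ve u-\res_B\|^2\le(1+\kappa)(\|\ve u\|^2-\|\ve u_G\|^2)$. Hence
\begin{equation}\label{eq:step}
\mathbb{E}_i\|\ve x_{k+1}-\ve x\|^2
\le\|\ve e\|^2-\frac{(1+\kappa)\|\ve u_G\|^2-\kappa\|\ve u\|^2}{\ell}.
\end{equation}
Since $\ell=\alpha qm$, \eqref{eq:sizes} gives $\|\ve u_G\|=\|A_G\ve e\|\ge\sigma\|\ve e\|$. Also $\|\ve u\|\le\smax\|\ve e\|$. So the right side of \eqref{eq:step} is at most $r_*\|\ve e\|^2$, where
\begin{equation}\label{eq:rstar}
r_*=1-\frac{(1+\kappa)\sigma^2-\kappa\smax^2}{\alpha qm},
\end{equation}
and $r_*\le r$ by \eqref{eq:r}. This bound holds for every $\ve x_k$ and every sample; in particular, $r_*\ge0$. Taking expectations and iterating proves the theorem.
\end{proof}

\begin{remark}
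The proof gives $\mathbb{E}\|\ve x_k-\ve x\|^2\le r_*^k\|\ve x_0-\ve x\|^2$ without using \eqref{eq:cond}. Thus sQRK with $\ell=\alpha qm$ converges under the weaker condition
\[
(1+\theta)^2\left(1-\sigma^2/\smax^2\right)<1 .
\]
Uniform sampling of $\tau_k$, which we have not used, gives more. Identity \eqref{eq:identity} is unchanged when $\ve u$ is replaced by $\ve u_{\tau_k}$, and Lemma~\ref{lem:trim} applies to $\ve u_{\tau_k}$ with the same $B$. So \eqref{eq:step} holds with $\|\ve u_{\tau_k}\|^2$ in place of $\|\ve u\|^2$. The mean of $\|\ve u_{\tau_k}\|^2$ over the sample is $\bar\alpha\|\ve u\|^2$, where $\bar\alpha=\lceil\alpha m\rceil/m$. Therefore $\smax^2$ may be replaced by $\bar\alpha\smax^2$ in \eqref{eq:rstar}.
\end{remark}

\subsection{Rounding}\label{sec:round}

The proof above is complete under the convention $\ell=\alpha qm$ used in the analysis of~\cite{HMR}. We now go beyond that analysis and remove the convention. For distinct absolute residuals, the strict threshold in the pseudo-code of~\cite{HMR} accepts $\lfloor q\lceil\alpha m\rceil\rfloor-1$ equations, and a non-strict threshold accepts one more. The spare factor $1+\kappa$ in \eqref{eq:step} covers both cases.

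\begin{proposition}
Theorem~\ref{thm:main} holds, with the same $r$, for every integer $\ell$ such that $\alpha qm-2<\ell\le q\lceil\alpha m\rceil$.
\end{proposition}

\begin{proof}
By \eqref{eq:cond} and \eqref{eq:r}, $\kappa\smax^2<\sigma^2\le\smax^2$, so $2\theta\le\kappa<1$. Since $\beta m=|C|\ge1$, we also have $dm\ge\theta^{-2}>4$.

We first check that $\ell\ge1$. Otherwise $\alpha qm<2$, so single rows are admissible in the definition of $\sigma$. Averaging over the rows would then give $\sigma^2\le\smax^2/m\le\theta^2\smax^2\le\kappa\smax^2$, a contradiction. Hence the algorithm is well defined and \eqref{eq:step} holds.

At least $dm$ indices lie outside $G$. The two of them with least $|u_j|$ contribute at most $2\|\ve u\|^2/(dm)\le2\theta^2\|\ve u\|^2$ to $\|\ve u\|^2$. By \eqref{eq:sizes}, adding them to $G$ gives a set of size at least $(\alpha q-\beta)m$. Therefore
\[
\|\ve u_G\|^2\ge(\sigma^2-2\theta^2\smax^2)\|\ve e\|^2
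\ge(1-\kappa/2)\,\sigma^2\|\ve e\|^2,
\]
where we used $2\theta^2\le\kappa^2/2$ and $\kappa\smax^2<\sigma^2$. As $(1+\kappa)(1-\kappa/2)\ge1$, inequality \eqref{eq:step} gives the contraction factor $1-(\sigma^2-\kappa\smax^2)/\ell$. Finally, $\ell\le\alpha qm+1\le(1+p)\alpha qm$, so
\[
\frac{\sigma^2-\kappa\smax^2}{\ell}
\ge\frac{(1-p)(\sigma^2-\kappa\smax^2)}{\alpha qm}\ge1-r .
\]
Iterating as before completes the proof.
\end{proof}

\section{Conclusion and Future Directions}

By \eqref{eq:identity}, a step of sQRK reduces the expected squared error exactly when the accepted part of the observed residual is a better approximation to $A(\ve x_k-\ve x)$ than the zero vector is. Lemma~\ref{lem:trim} bounds the error of this approximation, and the theorem of~\cite{HMR} follows with a smaller contraction factor.

The identity holds for any rule that selects the accepted set. Other filters, including those that use samples smaller than the number of corruptions, could be studied by finding a suitable substitute for Lemma~\ref{lem:trim}.

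\end{document}
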